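# A Data-Rate Theorem for Output Consensus of Nonlinear Heterogeneous Agents with Hyperbolic Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the data rates at which heterogeneous nonlinear agents can agree on their outputs under persistent disturbances while keeping their states bounded. The agents are single-input single-output systems in normal form that broadcast over a fixed digraph. The zero dynamics of each agent is either bounded-input-bounded-state stable or within a known distance of a hyperbolic, possibly unstable, model. We identify the following condition: along some periodic common output, the rate entering every group of agents exceeds the sum of the positive Floquet exponents of the hyperbolic models outside the group. Suppose that the linearized models are controllable and observable and share no unstable eigenvalue. Under the condition, a protocol based on extended state observers with growing gain achieves exact exponential consensus. The initial states and the uncertainty of the hyperbolic agents may have any known size if the models are linear, and must be sufficiently small otherwise. Conversely, under arbitrarily small disturbances of the zero dynamics, the condition is necessary for practical consensus by deterministic protocols, up to an arbitrarily small slack. For linear models, every rate deficit produces an explicit error floor.

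## 1. Introduction

Agents that coordinate over a digital network can exchange only finitely many bits per second. How many bits they need in order to agree is a basic question of multi-agent control.

Li, Fu, Xie, and Zhang (2011) showed that one bit per step suffices for first-order integrators. Larger sufficient rates were obtained for higher-order integrators by Li and Xie (2012) and Qiu, Xie, and Hong (2016), and for general linear agents by You and Xie (2011). Dong (2019) treated nonlinear agents with measured states. Ran and Xie (2021) used extended state observers (ESOs) to obtain practical output consensus of uncertain nonlinear heterogeneous agents with one bit per step. They assumed a sufficiently small sampling period and bounded-input-bounded-state (BIBS) stable zero dynamics.

These results give sufficient rates for particular protocols. They do not say which property of an agent makes communication necessary. Under the BIBS assumption, agreement alone needs no communication, because each agent can regulate its own output to zero. Without that assumption the problem changes. A cart that balances a disturbed pendulum has to keep moving, and every other agent has to reproduce a motion that it cannot predict.

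This paper finds the rate needed in that situation. There are three contributions.

i) We give a cut condition in terms of the Floquet exponents of hyperbolic zero dynamics. Together with a controllability and observability assumption, it yields exact consensus by output feedback on a fixed digraph with a prescribed sampling period (Theorem 1). The result is semi-global for linear models of the zero dynamics. For nonlinear models it requires small initial states and small uncertainty.

ii) We prove that the same condition is necessary, up to an arbitrarily small slack, for all deterministic protocols when the zero dynamics are disturbed (Theorem 2). For linear agents the rate therefore depends on the unstable zeros and not on the poles. For nonlinear agents it depends on the trajectory on which they agree, and a low rate can force that trajectory to oscillate.

iii) For linear zero dynamics, we show that input disturbances alone produce an explicit error floor under output feedback, however small the rate deficit is (Theorem 3).

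The closest earlier work concerns other architectures. For one linear plant with a channel inside its feedback loop, the minimum rate is given by the unstable poles (Nair & Evans, 2004; Tatikonda & Mitter, 2004). Da Silva and Kawan (2016) expressed the invariance entropy of a hyperbolic control set as an infimum of unstable volume growth rates. Our use of periodic orbits and exterior powers follows theirs. Kawan and Delvenne (2016) studied rate regions for networks whose coders see the whole network state, and described the problem with rate limits between subsystems as essentially open. Here each local loop is analog, and only the links between agents are limited. Without rate limits, almost output synchronization of minimum-phase agents is treated by Saberi, Stoorvogel, Zhang, and Sannuti (2022).

## 2. Problem Formulation

### 2.1 Notation

We write $\log$ for the binary logarithm, $\mathrm{col}$ for stacking, $\mathcal B(c)$ for the closed ball of radius $c$ about the origin, and $\mathrm{sat}$ for the unit saturation. For a vector $R$ and an index set $U$, let $R(U)=\sum_{j\in U}R_j$.

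For a square matrix $\Phi$ with singular values $s_m$ and eigenvalues $\lambda_m$, define
$$D(\Phi)=\sum_m\log\max\{1,s_m\}=\log\max_{m\ge0}\|\wedge^m\Phi\|.$$
The function $D$ is continuous and additive over diagonal blocks. Submultiplicativity of norms and the spectral radius formula give
$$D(\Phi\Phi')\le D(\Phi)+D(\Phi'),\qquad \sum_m\log\max\{1,|\lambda_m|\}=\lim_{k\to\infty}\frac{D(\Phi^k)}k\le D(\Phi).\tag{1}$$

### 2.2 Communication Graph

The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a fixed digraph. For $U\subseteq\mathcal V$, let $\partial U$ be the set of agents outside $U$ that have an edge into $U$.

The sampling period $T>0$ is given. At each time $kT$, $k\ge0$, agent $j$ broadcasts one of $2^{R_jT}$ symbols to its out-neighbors, without error. Thus $R_j$ is its rate in bits per second. Silence, if used, counts as a symbol.

### 2.3 Problem Statement

The agents have the canonical form used by Ran and Xie (2021):
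$$\dot\varrho_i=A\varrho_i+B[F_i(\varrho_i,z_i,\omega_i)+u_i],\qquad \dot z_i=Z_i(\varrho_i,z_i,\omega_i),\qquad y_i=\varrho_{i1}.\tag{2}$$
Here $(A,B)$ is a chain of $r_i$ integrators. The functions $F_i$ and $Z_i$ are $C^1$ and unknown, but bounds for $F_i$, its first derivatives and $Z_i$ are known on every ball. For convenience the agents start at $t=-T$.

**Assumption A1.** The disturbance $\omega_i$ is Lipschitz. The norms of $\omega_i$, $\dot\omega_i$, $\varrho_i(-T)$ and $z_i(-T)$ are at most a known constant $\Delta_i>0$.

**Assumption A2.** The agents are divided into two sets $\mathcal M$ and $\mathcal Z$. For $i\in\mathcal M$ the zero dynamics is BIBS stable: a bound on $\varrho_i$ up to any time gives a known bound on $z_i$ up to that time. For $j\in\mathcal Z$ we have $\Delta_j=\Delta$, and there are known $C^1$ functions $f_j,g_j$, vanishing at the origin, such that
$$\|Z_j(\varrho,z,\omega)-f_j(z,\varrho_1)\|\le\Delta,\qquad |F_j(0,z,\omega)-g_j(z)|\le\Delta\tag{3}$$
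for all $\varrho$, $z$ and $\|\omega\|\le\Delta$.

**Assumption A3 (hyperbolicity).** For each $j\in\mathcal Z$ and $M>0$ there are $M',c,\alpha>0$ such that the following hold for every piecewise continuous $y$ with $|y|\le M$.

- The equation $\dot z=f_j(z,y)$ has a solution on $\mathbb R$ with $\|z\|\le M'$.
- If $\dot z=f_j(z,y)+v$ and $\dot z'=f_j(z',y)$ on $[a,b]$, with $\|z\|,\|z'\|\le M$, then $x=z-z'$ satisfies
$$\|x(t)\|\le c\Big(e^{-\alpha(t-a)}\|x(a)\|+e^{-\alpha(b-t)}\|x(b)\|+\int_a^be^{-\alpha|t-s|}\|v(s)\|\,ds\Big).\tag{4}$$

Let $S_j=\partial_zf_j(0,0)$, $b_j=\partial_yf_j(0,0)$ and $C_j=\partial_zg_j(0)$. We call the eigenvalues of $S_j$ the zeros of agent $j$.

**Assumption A4.** Each $(S_j,b_j)$ is controllable and each $(C_j,S_j)$ is observable. No two agents in $\mathcal Z$ share a zero with positive real part.

**Remark 1.** The agents of Ran and Xie (2021) correspond to $\mathcal Z=\emptyset$. Condition (3) restricts $F_j$ only at $\varrho=0$, so its dependence on $\varrho$ may have arbitrary growth. Assumption A3 is of the type used in stable inversion (Devasia, Chen, & Paden, 1996). It holds, for example, if $f_j(z,y)=Sz+\tilde f(z,y)$, where $S$ has no eigenvalue on the imaginary axis and $\tilde f$ has a sufficiently small Lipschitz constant in $z$ (Coppel, 1978).

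A *protocol* is a deterministic causal rule by which each agent computes its input and its symbols from its own output and the symbols it has received. A symbol sent at $kT$ may use only symbols received before $kT$. Memory and regularity are unrestricted. We require only that an agent's trajectory up to any time be uniquely determined by its initial state, its disturbance and its received symbols up to that time.

A *run* is a closed-loop trajectory whose data satisfy A1. It counts as unbounded if it does not exist for all time. *Practical consensus is achievable* if there is an $M$ such that, for every $\sigma>0$, some protocol guarantees in every run
$$|y_i|\le M\ \ (i\in\mathcal V),\qquad\|z_j\|\le M\ \ (j\in\mathcal Z),\qquad\limsup_{t\to\infty}\max_{i,j}|y_i-y_j|\le\sigma.\tag{5}$$
The common trajectory is not prescribed.

By (4), the bounded solution in A3 is unique. Denote it by $z_j[y]$, and let $\Phi_j[y](t,s)$ be the transition matrix of the variational equation $\dot x=\partial_zf_j(z_j[y],y)x$. If $y$ is bounded, piecewise continuous and $\tau$-periodic, then $z_j[y]$ is $\tau$-periodic, and we define
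$$h_j(y)=\frac1\tau\sum_m\log\max\{1,|\lambda_m(\Phi_j[y](\tau,0))|\}.$$
This is the sum of the positive Floquet exponents, in bits per second. For linear $f_j$ it does not depend on $y$:
$$h_j=\frac1{\ln2}\sum_m\max\{0,\operatorname{Re}\lambda_m(S_j)\}.$$

The *cut condition* requires a periodic $y$ such that
$$\boxed{\;R(\partial U)>\sum_{j\in\mathcal Z\setminus U}h_j(y)\quad\text{for every nonempty }U\subseteq\mathcal V\text{ with }\mathcal Z\not\subseteq U.\;}\tag{6}$$

**Lemma 1.** *Let A3 hold, and consider inputs bounded by $M$.*

*(a) Solutions of the variational equation satisfy (4) with $v=0$, with constants depending only on $M$.*

*(b) For $L,\gamma>0$ there are $\delta,t_0>0$ with the following property. If the integral of $|y-y'|$ over each unit interval in $[a-t_0,a+L+t_0]$ is at most $\delta$, then $\|z_j[y]-z_j[y']\|\le\gamma$ on $[a,a+L]$, and*
$$|D(\Phi_j[y](a+L,a))-D(\Phi_j[y'](a+L,a))|\le\gamma.$$

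**Proof.** Use (4) with the constants for the bound $\max\{M,M'\}+1$. Differentiation with respect to the state at time $a$ gives (a).

For (b), absorb the difference of the inputs into $v$, so that $\|v\|=O(|y-y'|)$. By (4), the two solutions are uniformly close on $[a,a+L]$. The Jacobians are then close in $L^1$, because $\partial_zf_j$ is bounded and uniformly continuous on compact sets. Gronwall's inequality and the continuity of $D$ finish the proof. ∎

## 3. Coding for the Linear Counterpart

Throughout this section A3, A4 and (6) hold. We first choose a periodic output that rests at zero once per period. We then stabilize the linearization of all the zero dynamics about it with a single common signal.

For a periodic $y^*$, write $z_j^*=z_j[y^*]$ and $\Phi_j=\Phi_j[y^*]$. Let $S_j(t)$, $b_j(t)$ and $C_j(t)$ denote $\partial_zf_j$, $\partial_yf_j$ and $\partial_zg_j$ along $(z_j^*,y^*)$.

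By Lemma 1(a), no nonzero variational solution is bounded on $\mathbb R$. Hence no Floquet multiplier lies on the unit circle. Let $P_j$ be a matrix with orthonormal rows whose kernel is the stable subspace at time $0$.

**Lemma 2.** *There is a smooth $y^*$ that satisfies (6), vanishes on $[-T,T]$, and has a period $\tau_0\in\{2T,3T,\dots\}$, such that:*

*(a) the components of $\mathrm{col}_{j\in\mathcal Z}\big(P_j\Phi_j(0,s)b_j(s)\big)$ are linearly independent on $(0,T)$;*

*(b) for each $j$, the components of $C_j(s)\Phi_j(s,0)$ are linearly independent on $(-T,0)$;*

*(c) for each $j$, a smooth input $y_j^0$ supported in $(-T,0)$ steers $\dot z=f_j(z,y)$ from $z(-T)=0$ to $z(0)=z_j^*(0)$.*

**Proof.** Let $y$ satisfy (6), and let $\gamma>0$. By (1), some multiple $L\ge1$ of its period satisfies $D(\Phi_j[y](L,0))\le L(h_j(y)+\gamma)$ for all $j$. Mollify $y$ to within the tolerance $\delta$ of Lemma 1(b).

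For a large integer $K$, multiply the mollified signal by a smooth cutoff with values in $[0,1]$. The cutoff vanishes outside $[KL,(K^2+K)L]$ and equals one on that interval except within distance one of its ends. Let $\tau_0$ be the smallest multiple of $T$ that is at least $(K^2+2K)L$. Extend the product from $[0,\tau_0]$ periodically to obtain $y^*$.

By Lemma 1(b), all but $O(K)$ of the blocks $[kL,(k+1)L]$ in a period have $D\le L(h_j(y)+2\gamma)$. The rest of the period contributes $O(K)$. Thus (1) gives $h_j(y^*)\le h_j(y)+3\gamma$ for large $K$, and $y^*$ satisfies (6) if $\gamma$ is small.

Since $y^*=0$ on $[-KL,KL]$, Lemma 1(b) shows that $z_j^*\to0$ on compact intervals as $K\to\infty$. Consequently $\Phi_j(t,s)\to e^{S_j(t-s)}$.

By Lemma 1(a), stable solutions decay forward and unstable solutions decay backward, with constants independent of $K$. Any limits of the stable and unstable subspaces therefore lie in the corresponding subspaces of $S_j$, and equal them by a dimension count. Along a subsequence, $P_j$ thus converges to a matrix whose kernel is the stable subspace of $S_j$.

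In this limit, (a) says that the antistable parts of the pairs $(S_j,b_j)$ are controllable by one common input. This follows from A4 and the Hautus test. In the same limit, (b) is observability of $(C_j,S_j)$. Linear independence is an open condition, so (a) and (b) hold for large $K$ in the subsequence.

Finally, controllability of $(S_j,b_j)$ and the inverse function theorem show that a fixed neighborhood of the origin is reachable by smooth inputs supported in $(-T,0)$. It contains $z_j^*(0)$ for large $K$, which gives (c). ∎

Fix this $y^*$, and write $h_j^*=h_j(y^*)$.

The next lemma uses the multicast theorem (Ahlswede, Cai, Li, & Yeung, 2000; Jaggi et al., 2005). It states that if, in an acyclic network with integer capacities, every cut between the source and a sink has capacity at least $k$, then over every sufficiently large finite field a linear code delivers $k$ source symbols to all sinks. The time expansion below also comes from Ahlswede et al. (2000).

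**Lemma 3.** *There is an integer $Q$ such that, for each $c_1\ge1$ and all sufficiently large multiples $\tau$ of $T$, the following is possible at the rates $R$. At every time $\ell\tau$, each $j\in\mathcal Z$ selects one of at most $c_12^{h_j^*\tau}$ messages, and all agents know these messages at time $(\ell+Q)\tau$.*

**Proof.** Put $n_j=\lfloor dh_j^*\rfloor+1$ for $j\in\mathcal Z$, $n_j=0$ otherwise, and $\beta_j=\lfloor(1-\gamma)dR_j\rfloor$. By (6), for small $\gamma>0$ and large $d$,
$$\beta(\partial U)\ge n(\mathcal V\setminus U)\quad\text{for all nonempty }U.$$
Choose an integer $Q_0$ with $(1-\gamma)(Q_0+N)\le Q_0$, and set $Q=Q_0+N$. Let agent $j$ hold $Q_0n_j$ packets and broadcast $\beta_j$ packets in each of $Q$ rounds.

Represent this by an acyclic network with the following edges:

- from a source to $(j,0)$, of capacity $Q_0n_j$;
- from $(j,t)$ to $(j,t+1)$, of unlimited capacity;
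- from $(j,t)$ to an auxiliary vertex $[j,t]$, of capacity $\beta_j$;
- from $[j,t]$ to $(i,t+1)$ for each out-neighbor $i$ of $j$, of unlimited capacity.

Consider a finite cut between the source and $(i,Q)$. Let $U_t$ be the set of agents $j$ with $(j,t)$ on the sink side. Then $U_0\supseteq\dots\supseteq U_Q\ni i$, so $U_t=U_{t+1}$ for at least $Q_0$ values of $t$. Each such $t$ contributes at least $\beta(\partial U_t)\ge n(\mathcal V\setminus U_0)$. The source edges contribute $Q_0n(U_0)$. The cut therefore has capacity at least $Q_0n(\mathcal V)$.

By the multicast theorem, every agent can recover $Q_0n(\mathcal V)$ source symbols. The source edges carry an invertible transformation of these symbols, so their contents may be identified with the agents' packets.

Take packets of $\lfloor\tau/(Q_0d)\rfloor$ bits. Since $n_j/d>h_j^*$, the packets of agent $j\in\mathcal Z$ can hold its message when $\tau$ is large. Execute round $t\in\{0,\dots,Q-1\}$ for the messages of time $\ell\tau$ during $[(\ell+t)\tau,(\ell+t+1)\tau)$. In each such interval agent $j$ sends at most $Q\beta_j\tau/(Q_0d)\le R_j\tau$ bits. ∎

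By Lemma 2(a) and (b), there are a smooth vector function $\psi$ supported in $(0,T)$ and continuous functions $\Psi_j$ such that
$$\int_0^T\mathrm{col}_j\big(P_j\Phi_j(0,s)b_j(s)\big)\psi(s)^{\mathrm T}ds=I,\qquad\int_{-T}^0\Psi_j(s)C_j(s)\Phi_j(s,0)\,ds=P_j.\tag{7}$$

Let $\tau$ be a multiple of $\tau_0$, and define $\Lambda_j$ by $P_j\Phi_j(\tau,0)=\Lambda_jP_j$. Then $|\det\Lambda_j|=2^{h_j^*\tau}$. The common reference is
$$y^\circ(t)=y^*(t)+\psi(t-\ell\tau)^{\mathrm T}\mathrm{col}_j\big(a_j(\ell)\big),\qquad t\in[\ell\tau,(\ell+1)\tau).\tag{8}$$
It vanishes on the *reading intervals* $[\ell\tau-T,\ell\tau]$, $\ell\ge1$.

The linear counterpart of the zero dynamics is
$$\dot x_j=S_j(t)x_j+b_j(t)(y^\circ-y^*)+w_j,\qquad m_j=C_j(t)x_j+w_j',\tag{9}$$
where the measurement $m_j$ is available only on reading intervals. For a fixed step $\rho>0$ and $\ell\ge1$, the encoder and decoder are
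$$\begin{aligned}
q_j(\ell)&=\mathrm{round}\Big(\frac1\rho\Big[\int_{-T}^0\Psi_j(s)m_j(\ell\tau+s)\,ds+\sum_{k=0}^{Q-1}\Lambda_j^{-k}a_j(\ell+k)\Big]\Big),\\
a_j(\ell+Q)&=-\rho\Lambda_j^Qq_j(\ell),
\end{aligned}\tag{10}$$
with $q_j(0)=0$ and $a_j(0)=\dots=a_j(Q)=0$. Rounding is componentwise. The message set of agent $j$ consists of the integer points of $\Lambda_j\mathcal B(c_2)$. A value of $q_j(\ell)$ outside this set is replaced by zero.

**Lemma 4.** *For suitable $c_2$ and $\tau$, all agents can generate (8) at the rates $R$. Moreover, there is $\Gamma\ge1$, independent of $\rho$, such that $|y^\circ-y^*|\le\Gamma\rho$ and the following holds. If $\|x_j(0)\|\le\rho$, and $\|w_j\|,|w_j'|\le\rho$ before time $t_1$, then $\|x_j\|\le\Gamma\rho$ before $t_1$.*

**Proof.** The function $P_j\Phi_j(0,s)$ decays exponentially as $s\to\infty$, and $\|\Lambda_j^{-1}\|$ is bounded independently of $\tau$. The $O(\cdot)$ constants below do not depend on $\tau$, $Q$, $\rho$ or $c_2$.

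Put $\chi_j(\ell)=P_jx_j(\ell\tau)$. By (7), the integral in (10) equals $\chi_j(\ell)+O(\rho)$, and
$$\chi_j(\ell+1)=\Lambda_j\big(\chi_j(\ell)+a_j(\ell)+O(\rho)\big).$$
Hence $p_j(\ell)=\chi_j(\ell)+\sum_{k=0}^{Q-1}\Lambda_j^{-k}a_j(\ell+k)$ satisfies
$$p_j(\ell+1)=\Lambda_j\big(p_j(\ell)-\rho q_j(\ell)+O(\rho)\big).\tag{11}$$

We have $p_j(\ell)-\rho q_j(\ell)=O(\rho)$ for $\ell=0$, and also whenever $q_j(\ell)$ is not replaced. In either case, (11) and the bound on $\Lambda_j^{-1}$ place $q_j(\ell+1)$ in $\Lambda_j\mathcal B(c_2)$ for a fixed $c_2$. By induction, no replacement occurs before $t_1$.

The unit cubes centered at the messages have disjoint interiors and lie in $\Lambda_j\mathcal B(c_2+O(1))$. There are therefore at most $c_12^{h_j^*\tau}$ messages, with $c_1$ independent of $\tau$. Fix $\tau$ so that Lemma 3 applies.

The message sets are finite, so $a_j/\rho$ is bounded. By (11), $p_j/\rho$ is bounded, and hence so is $\chi_j/\rho$. The stable component of $x_j(\ell\tau)/\rho$ obeys a stable linear recursion with bounded input. Variation of constants between the times $\ell\tau$ now gives $\Gamma$. ∎

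## 4. Consensus Under Output Feedback

The ESO serves two purposes. It makes $y_i$ follow $y^\circ$, and on reading intervals it supplies the measurement $m_j$. Using an estimate of $F_j$ as a measurement of unstable zero dynamics is an idea of Isidori (2000) and Nazrulla and Khalil (2011). Reading it only where the reference is zero removes the unknown dependence on $\varrho_j$.

### 4.1 ESO-Based Protocol Design

For $t\ge0$ all agents use the reference (8). On $[-T,0]$ agent $j\in\mathcal Z$ uses $y_j^0$, and the other agents use zero. We drop the agent index and write $y^\circ$ for the resulting smooth reference. Let $\varrho^\circ=\mathrm{col}(y^\circ,\dots,(y^\circ)^{(r-1)})$.

For $\mu\ge0$ and $0<\varepsilon<1$, put $\varepsilon_t=\varepsilon e^{-\mu(t+T)}$. The ESO starts at zero and is given by
$$\begin{aligned}
\dot{\hat\varrho}_m&=\hat\varrho_{m+1}+l_m\varepsilon_t^{-m}(y-\hat\varrho_1),\qquad 1\le m<r,\\
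\dot{\hat\varrho}_r&=\hat\varrho_{r+1}+l_r\varepsilon_t^{-r}(y-\hat\varrho_1)+u,\\
\dot{\hat\varrho}_{r+1}&=l_{r+1}\varepsilon_t^{-r-1}(y-\hat\varrho_1),
\end{aligned}\tag{12}$$
where $s^{r+1}+l_1s^r+\dots+l_{r+1}$ is Hurwitz.

Let $\hat\varrho=\mathrm{col}(\hat\varrho_1,\dots,\hat\varrho_r)$, and let $\Theta$ place all eigenvalues of $A-B\Theta$ at $-\theta$. The input is
$$u=M_u\,\mathrm{sat}\Big(\frac{(y^\circ)^{(r)}-\Theta(\hat\varrho-\varrho^\circ)-\hat\varrho_{r+1}}{M_u}\Big).\tag{13}$$
Each agent $j\in\mathcal Z$ feeds the encoder (10) with
$$m_j=\hat\varrho_{j,r_j+1}-g_j(z_j^*).\tag{14}$$

### 4.2 Convergence Analysis

The following lemma is a version of the standard analysis of saturated high-gain observers (Khalil, 2017), with a time-varying gain as in Zhao and Guo (2015). Let $e=\varrho-\varrho^\circ$.

**Lemma 5.** *Let $\mu\ge0$ and $\delta\in(0,1]$, and let the reference and its first $r$ derivatives be bounded by $Y$. There are $\theta$ and $\bar e$ such that, for every $\bar z$, a suitable $M_u$ and all sufficiently small $\varepsilon$ have the following property. As long as $\|z\|\le\bar z$, the observer state is bounded and*
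$$\|e\|\le\bar e,\qquad|e_1|\le c_3\Delta_i+\delta,\qquad\|e(t)\|+|\hat\varrho_{r+1}(t)-F|\le\delta e^{-\mu t}\quad(t\ge0).$$
*The constant $c_3$ depends only on $r$.*

**Proof.** With $u^\circ=(y^\circ)^{(r)}-\Theta e-F$,
$$\dot e=(A-B\Theta)e+B(u-u^\circ).\tag{15}$$
Let $e^0$ be the free response of (15). For $\theta\ge1$, rescaling time gives
$$|e_1^0|\le c_3\Delta_i,\qquad\|e^0(t)\|\le c_3\theta^{r-1}e^{-\theta(t+T)/2}\Delta_i.$$
Choose $\theta>2\mu+2$ so that $\|e^0(t)\|\le\frac\delta2e^{-\mu t}$ for $t\ge0$. Set $\bar e=1+c_3\theta^{r-1}\Delta_i$.

Consider the maximal interval on which $\|e-e^0\|\le1$ and $\|z\|\le\bar z$. Choose $M_u$ to bound $|u^\circ|$ under these constraints. Since $|u|\le M_u$, the derivative $\dot F$ is bounded there independently of $\varepsilon$.

Put $\varrho_{r+1}=F$ and $\eta_m=(\varrho_m-\hat\varrho_m)/\varepsilon_t^{r+1-m}$. Then
$$\dot\eta=\varepsilon_t^{-1}E\eta+\mu\,\mathrm{diag}(r,\dots,1,0)\eta+\mathrm{col}(0,\dots,0,\dot F),$$
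with $E$ Hurwitz. Let $\Pi E+E^{\mathrm T}\Pi=-I$ and $W=e^{\mu(t+T)}(\eta^{\mathrm T}\Pi\eta)^{1/2}$. Because $e^{\mu(t+T)}=\varepsilon/\varepsilon_t$, for small $\varepsilon$ we obtain
$$\dot W\le-\frac{c_4}{\varepsilon_t}(W-c_5\varepsilon),\qquad W(-T)=O(\varepsilon^{-r}),$$
with $c_4,c_5>0$ independent of $\varepsilon$. Thus $\eta$ is bounded, and $\|\eta(t)\|=O(\varepsilon)e^{-\mu t}$ after an initial interval of length $O(\varepsilon\ln(1/\varepsilon))$.

Since $|u-u^\circ|\le\min\{2M_u,O(\|\eta\|)\}$, equation (15) gives
$$\|e(t)-e^0(t)\|=O(\varepsilon\ln(1/\varepsilon))e^{-\mu t}.$$
For small $\varepsilon$ the constraint $\|e-e^0\|\le1$ never becomes active, and all the claims follow. ∎

**Theorem 1.** *Let A1 to A4 and the cut condition (6) hold. Suppose that either*

*(a) all $f_j$ and $g_j$ are linear, and $\Delta$ is arbitrary; or*

*(b) $\Delta\le\Delta^*$, for a sufficiently small $\Delta^*>0$ that depends only on the models $f_j,g_j$, the relative degrees and the network.*

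*Then, for every $\sigma>0$ and $\mu\ge0$, the parameters of the protocol (8), (10), (12)–(14) can be chosen so that the agent states, observer states and inputs are bounded uniformly over all runs, and*
$$|y_i(t)-y_j(t)|\le\sigma e^{-\mu t},\qquad t\ge0,\quad i,j\in\mathcal V.$$
*The bounds on the outputs and on $z_j$, $j\in\mathcal Z$, do not depend on $\sigma$ or $\mu$.*

**Proof.** Take $\tau$ and $\Gamma$ from Lemma 4. For each $\rho$ the reference is assembled from finitely many smooth pieces, so a bound $Y$ exists whatever the encoders send.

For $j\in\mathcal Z$, let $z_j^\circ$ be the steering trajectory of Lemma 2(c) on $[-T,0]$, followed by $z_j^*$. Put $x_j=z_j-z_j^\circ$. Apply Lemma 5 to agent $j$ with $\bar z_j=\sup\|z_j^\circ\|+2\Gamma\rho$. For $i\in\mathcal M$, apply it with a $\bar z_i$ that exceeds by one the BIBS bound for $\|\varrho_i\|\le\bar e+\sqrt{r_i}\,Y$. This is possible because $\bar e$ does not depend on $\bar z$.

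Let $t_1$ be the first time at which some $\|x_j\|$ reaches $2\Gamma\rho$ or some $\|z_i\|$, $i\in\mathcal M$, reaches $\bar z_i$. Before $t_1$, Lemma 5 applies and excludes finite escape. For $t\ge0$, equation (9) holds with
$$\begin{aligned}
w_j&=[Z_j-f_j(z_j,y_j)]+b_j(t)e_{j1}+\nu_j,\\
w_j'&=[\hat\varrho_{j,r_j+1}-F_j]+[F_j-F_j(0,z_j,\omega_j)]+[F_j(0,z_j,\omega_j)-g_j(z_j)]+\nu_j',
\end{aligned}$$
where $\nu_j$ and $\nu_j'$ are the Taylor remainders of $f_j$ and $g_j$ about $(z_j^*,y^*)$.

On reading intervals $\varrho_j=e_j$. Let $L_F$ bound $\|\partial_\varrho F_j\|$ for $\|\varrho\|\le1$, $\|z\|\le\bar z_j$ and $\|\omega\|\le\Delta$. By (3) and Lemma 5,
$$\|w_j\|\le c_6(\Delta+\delta)+\|\nu_j\|,\qquad|w_j'|\le\Delta+(1+L_F)\delta+|\nu_j'|.$$
Gronwall's inequality also gives $\|x_j\|\le c_6(\Delta+\delta)$ on $[-T,0]$. The constant $c_6$ does not depend on $\rho$, $\Delta$ or $\delta$, provided in case (b) that $\rho$ and $\Delta$ are at most one.

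In case (a) the remainders vanish. Choose $\rho$ large and then $\delta$ small.

In case (b) the remainders are $o(\rho)$ whenever $c_3\Delta+\delta\le\rho$. Choose $\rho$ so small that they are at most $\rho/2$, and then choose $\Delta^*$ and $\delta$ small.

In both cases $\|x_j\|\le\rho$ on $[-T,0]$, and $\|w_j\|,|w_j'|\le\rho$ before $t_1$. Lemma 4 gives $\|x_j\|\le\Gamma\rho$, and the BIBS property gives $\|z_i\|\le\bar z_i-1$ for $i\in\mathcal M$. By continuity, $t_1=\infty$.

All agents share $y^\circ$ for $t\ge0$, so $|y_i-y_j|\le2\delta e^{-\mu t}$. Take $\delta\le\sigma/2$. The last statement holds because $\rho$ and $Y$ were fixed before $\delta$ and do not depend on $\mu$. ∎

**Remark 2.** With $\mu=0$ the observer gain is constant, and Theorem 1 gives practical consensus. With $\mu>0$ consensus is exact, at the price of a growing gain, which relies on noise-free outputs. The design uses the graph and all the models $f_j,g_j$. As the margin in (6) shrinks, the delay $Q\tau$ and the amplitude of $y^\circ$ may become large, and $\Delta^*$ may become small.

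## 5. Necessity of the Data Rate

For nonlinear models the exponents depend on the common output, which the protocol is free to choose. It is therefore not enough to bound each cut separately. We need one trajectory on which all the cut inequalities hold together, and we find it with small random disturbances.

**Theorem 2.** *Let A3 hold, let $Z_j=f_j(z_j,y_j)+\omega_j$ for $j\in\mathcal Z$, and let $\Delta>0$ be arbitrary. If practical consensus is achievable, even when each agent measures its full state, then for every $\gamma>0$ there is a periodic $y$ such that*
$$\sum_{j\in\mathcal Z\setminus U}h_j(y)\le R(\partial U)+\gamma\quad\text{for all nonempty }U.\tag{16}$$
*More precisely, given $M$ and $\gamma$, there are $L,\sigma>0$ such that every protocol satisfying (5) has a run in which the periodic extension of $y_1|_{[0,KL)}$ satisfies (16) for all large integers $K$.*

**Proof.** Let $\bar S$ bound the Jacobians $\partial_zf_j$ for $|y|\le M$ and $\|z\|\le\max\{M,M'\}$. Choose $\vartheta\in(0,1]$ with $e^{\bar S\vartheta}\le3/2$, and a smooth $\varpi\ge0$ with integral one and support in $(0,\vartheta)$. We will choose $L\ge1$ large, then $\kappa>0$ small, and then $\sigma\le\kappa$ small.

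*Step 1: random disturbances.* For $j\in\mathcal Z$ let
$$\omega_j(t)=\sum_{k\ge0}\xi_{jk}\,\varpi(t-kL).$$
All components of all the $\xi_{jk}$ are independent and uniform on the grid in $[-\kappa,\kappa]$ with spacing $\kappa/\lceil e^{\bar SL}\rceil$. The initial states and the other disturbances are zero. For small $\kappa$, A1 holds.

Let $y_i^K$ be the periodic extension of $y_i|_{[0,KL)}$. Let $E_K$ be the event that all output differences are at most $2\sigma$ on $[\sqrt KL,KL]$. Fix a nonempty $U$ with $J=\mathcal Z\setminus U\ne\emptyset$, and put
$$B_K=E_K\cap\Big\{\sum_{j\in J}h_j(y_1^K)>R(\partial U)+\gamma\Big\}.$$
These events depend on finitely many discrete variables.

We will show that $\sum_K\Pr(B_K)<\infty$. This suffices: there are finitely many sets $U$, every run lies in $E_K$ for all large $K$, and the Borel–Cantelli lemma then gives the required run.

*Step 2: fixing the symbols.* Condition on the disturbances of the agents in $U$, and fix $i\in U$. During $[0,KL]$ the agents in $\partial U$ can send at most $2^{R(\partial U)(KL+T)}$ different strings. Fix a string that occurs in some run in $B_K$.

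The string determines $y_i^K$. It therefore determines $\bar z=\mathrm{col}_{j\in J}z_j[y_i^K]$ and the block-diagonal transition matrix $\Phi(t,s)$ along $\bar z$. Put $\Phi_k=\Phi((k+1)L,kL)$.

Call $k$ *interior* if $2\sqrt K\le k\le K-\sqrt K-1$. For small $\sigma$ and large $K$, Lemma 1(b) shows that on each interior block the values of $D$ for $y_1^K$ and $y_i^K$ differ by at most one. The other blocks contribute $O(\sqrt K)$. By (1) and the definition of $B_K$,
$$\sum_{k\text{ interior}}D(\Phi_k)\ge KL\big(R(\partial U)+\gamma\big)-K-O(\sqrt K).\tag{17}$$

*Step 3: a constraint on each pulse.* Put $x=\mathrm{col}_{j\in J}z_j-\bar z$ and $\xi_k=\mathrm{col}_{j\in J}\xi_{jk}$. Consider a run in $B_K$ with the fixed string. On $[\sqrt KL,KL]$,
$$\dot z_j=f_j(z_j,y_i^K)+\omega_j+O(\sigma).$$
For large $K$, (4) gives $\|x\|\le c_7\kappa$ on the interior blocks, where $c_7$ is independent of $L$ and $\kappa$.

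Linearization over an interior block gives
$$x((k+1)L)=\Phi_k\big(x(kL)+H_k\xi_k\big)+Le^{\bar SL}\big(o(\kappa)+O(\sigma)\big),$$
where $H_k=\int_0^\vartheta\Phi(kL,kL+s)\varpi(s)\,ds$ satisfies $\|H_k-I\|\le1/2$. Choose $\kappa$, and then $\sigma$, so that the last term has norm at most $\kappa$. Then
$$\|\Phi_k(x(kL)+H_k\xi_k)\|\le(c_7+1)\kappa.\tag{18}$$

*Step 4: counting.* For the fixed string, $\bar z$, $\Phi_k$ and $H_k$ are deterministic. The vector $x(kL)$ is defined in every run, and by causality it depends only on $\xi_0,\dots,\xi_{k-1}$. Fix these variables, and let $n=\dim x$.

Take the union of the grid cells centered at the values of $\xi_k$ that satisfy (18), and apply $H_k$. The resulting set has diameter $O(\kappa)$. By (18) and the choice of spacing, so does its image under $\Phi_k$. Its width along the $m$th right singular vector of $\Phi_k$ is therefore $O(\kappa)/\max\{1,s_m\}$, and its volume is $O(\kappa^n)2^{-D(\Phi_k)}$.

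We have $|\det H_k|\ge2^{-n}$, and all the cells together have volume at least $(2\kappa)^n$. So (18) has conditional probability at most $c_82^{-D(\Phi_k)}$, where $c_8\ge1$ is independent of $L$ and $\kappa$.

Multiply over the interior $k$, use (17), and sum over the strings. This gives
$$\Pr(B_K)\le2^{-K(\gamma L-1-\log c_8)+O(\sqrt K)}.$$
The bound is summable once $\gamma L>1+\log c_8$. ∎

**Remark 3.** On a strongly connected graph, Theorems 1 and 2 determine the rate region for small disturbances up to its boundary. We do not decide the boundary.

For linear zero dynamics more is true. Suppose that A3 holds and that, for $j\in\mathcal Z$,
$$Z_j=S_jz_j+b_jy_j,\qquad F_j=\phi_j(\varrho_j)+C_jz_j+\omega_j,\tag{19}$$
where $\phi_j(0)=0$ and $(S_j,b_j,C_j)$ is minimal. The only disturbance now enters with the input.

For an agent with unstable zeros, let $(S_j^+,b_j^+,C_j^+)$ be the antistable part of this triple. With $L^1$ norms taken over $[0,\infty)$, define
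$$G_j(s)=C_j^+e^{-S_j^+s}b_j^+,\qquad\sigma_j=\frac{\Delta}{\max\{\|G_j\|_1,\ |G_j(0)|+\|\dot G_j\|_1\}}.$$

**Theorem 3.** *Let $J$ be a set of agents of the form (19) that have unstable zeros, and let $i\in\mathcal V$. Suppose that either*

*(a) $i\in U$ for a set $U$ disjoint from $J$ with $R(\partial U)<\sum_{j\in J}h_j$; or*

*(b) $J$ consists of $i$ and another agent that shares an unstable zero with $i$.*

*Then, for every output-feedback protocol and every $\gamma\in(0,1)$, some run is unbounded or satisfies $\limsup_{t\to\infty}|y_j-y_i|\ge\gamma\sigma_j$ for some $j\in J$.*

**Proof.** We may assume that all runs exist for all time. The agents outside $J$ are given zero initial states and zero disturbances.

*Step 1: moving the disturbance into the zero dynamics.* For $j\in J$ consider a virtual agent with zero initial state and $\omega_j=0$, whose antistable component obeys
$$\dot{\tilde\chi}_j=S_j^+\tilde\chi_j+b_j^+y_j+v_j.$$
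For bounded $v_j$ put $\zeta_j(t)=\int_0^\infty e^{-S_j^+s}v_j(t+s)\,ds$, so that $\dot\zeta_j=S_j^+\zeta_j-v_j$.

Then $\tilde\chi_j+\zeta_j$ is the antistable component of an actual agent (19) with $\omega_j=-C_j^+\zeta_j$, and the two agents have the same input and output. By uniqueness of trajectories, the virtual trajectory up to time $t$ depends only on $v$ up to time $t$.

Suppose that $v_j=b_j^+d_j+v_j'$, with $|d_j|\le\gamma\sigma_j$ and $\|v_j'\|\le2\kappa$. Then
$$|\omega_j|\le\gamma\sigma_j\|G_j\|_1+O(\kappa),\qquad|\dot\omega_j|\le\gamma\sigma_j\big(|G_j(0)|+\|\dot G_j\|_1\big)+O(\kappa).$$
Fix $\kappa$ so that both bounds are at most $\Delta$. Fix $t_1\ge0$ so large that the initial state determined by $\zeta_j(-T)$ satisfies A1 whenever $v=0$ before $t_1$. Every such $v$ then defines a run.

Finally, choose $\vartheta>0$ with $\|(e^{S_j^+\vartheta}-I)b_j^+\|\sigma_j\le\kappa$ for all $j\in J$.

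*Step 2: cancelling the disagreement.* We build $v$ in stages $k=1,2,\dots$ Suppose it is defined before $t_k$. For $t\ge t_k$, let $d_j(t)$ be $y_j(t)-y_i(t)$ clipped to $[-\gamma\sigma_j,\gamma\sigma_j]$. Put $d_j=0$ before $t_k$. For a parameter $\xi=\mathrm{col}_j\xi_j\in\mathcal B(\kappa)$, continue with
$$v_j(t)=\xi_j-e^{S_j^+\vartheta}b_j^+d_j(t-\vartheta).$$
Because of the delay, this defines a run step by step. It has the form required in Step 1.

Call $\xi$ *quiet* if, for all $t\ge t_k$, no clipping occurs and $\|\mathrm{col}_j\tilde\chi_j(t)\|\le k$. Put $S=\mathrm{diag}_jS_j^+$, $b=\mathrm{col}_jb_j^+$, and
$$w(t)=\mathrm{col}_j\Big(\tilde\chi_j(t)-\int_{t-\vartheta}^te^{S_j^+(t-s)}b_j^+d_j(s)\,ds\Big).$$
For quiet $\xi$, the function $w$ is bounded by a constant independent of $\xi$, and differentiation gives
$$\dot w=Sw+by_i+\xi.\tag{20}$$
The value $w(t_k)$ does not depend on $\xi$.

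*Step 3: some parameter is not quiet.* In case (a), suppose that two quiet parameters $\xi,\xi'$ produce the same symbols from $\partial U$ up to time $t$. They then produce the same $y_i$, and (20) bounds $\|e^{S(t-t_k)}(\xi-\xi')\|$ independently of $t$. The quiet parameters therefore have outer measure at most a constant times
$$2^{R(\partial U)t}\,2^{-(t-t_k)\sum_{j\in J}h_j},$$
which tends to zero.

In case (b), the shared zero $\lambda$ has a left eigenspace of dimension at least two. This space contains a row vector $p\ne0$ with $pb=0$. By (20), $\frac{d}{dt}(pw)=\lambda pw+p\xi$. Boundedness forces $p\xi=-\lambda pw(t_k)$, so the quiet parameters lie in a proper affine subspace.

In either case, choose a parameter that is not quiet. End the stage at a time $t_{k+1}\ge t_k+1$ by which a violation has occurred.

The completed $v$ defines a run with a violation in every stage. Either clipping occurs in infinitely many stages, or $\tilde\chi$ is unbounded. Since $\zeta$ is bounded, the theorem follows. ∎

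**Remark 4.** The floor $\sigma_j$ does not depend on the size of the rate deficit. For agents (19) satisfying A4, the best worst-case error is zero above the threshold and bounded away from zero below it. Part (b) shows that the last requirement of A4 cannot be removed from Theorem 1.

## 6. Examples

**Carts with inverted pendulums.** Let $y_j$ be the position of cart $j$, and let $z_{j1}$ be the horizontal position of its bob. With linearized pendulums and a mass ratio of $0.1$,
$$\ddot y_j=\phi_j(y_j,\dot y_j)-0.1\lambda_j^2z_{j1}+\omega_j+u_j,\qquad\ddot z_{j1}=\lambda_j^2(z_{j1}-y_j).$$
Here $\lambda_j^2$ is gravity divided by the pendulum length. The function $\phi_j$ includes unknown friction and vanishes at the origin. The zeros are $\pm\lambda_j$, so $h_j=\lambda_j/\ln2$. Also $G_j(s)=0.05\lambda_j^3e^{-\lambda_js}$, which gives $\sigma_j=10\Delta/\lambda_j^3$ when $\lambda_j\ge1/2$.

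Place five carts with $\lambda_j=j+1$ on an undirected ring, with a common rate $R$ and $\Delta=1$. The binding set in (6) is $U=\{1\}$, so the threshold is
$$R^*=\frac{3+4+5+6}{2\ln2}\approx12.98\text{ bits per second}.$$
One binary symbol per step gives exact consensus if $T<(\ln2)/9\approx0.077$. If $T>(\ln2)/9$, every protocol has an unbounded run or a run whose limiting error exceeds $0.046$.

On a ring of $N$ carts the threshold is at least $\frac{N-1}2\min_jh_j$. It thus grows with the size of the network.

**Consensus that must oscillate.** Two agents exchange one binary symbol every $T=0.25$ seconds, so $R_j\ln2\approx2.773$. Their dynamics are
$$\dot y_j=z_j+u_j,\qquad\dot z_j=\lambda_j(y_j)z_j+y_j+\omega_j,$$
$$\lambda_1(y)=2+\cos^2y+\sin y,\qquad\lambda_2(y)=2.2+\cos^2y-\sin y.$$
Since $\lambda_j\ge1$, backward integration verifies A3. The zeros are $3$ and $3.2$, so A4 holds. Here $h_j(y)\ln2$ is the time average of $\lambda_j(y)$.

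The symmetric square wave $y=\pm\pi/2$ gives the averages $2$ and $2.2$. Hence (6) holds, and Theorem 1 gives exact consensus for small $\Delta$.

For constant $y$, however,
$$\max\{\lambda_1(y),\lambda_2(y)\}\ge3-\sin^2y+|\sin y|\ge3.$$
Also $|\lambda_j'|\le2$. If $y_1$ eventually stays within $0.1$ of a constant, one of the two averages is therefore at least $2.8$ in the limit, which exceeds $R_j\ln2$. By Theorem 2, every protocol that achieves exact consensus with uniformly bounded states has a run in which the common output never settles in an interval of length $0.2$.

## 7. Conclusion

For agents with hyperbolic zero dynamics satisfying A4, the data rate for output consensus under persistent disturbances is governed by one cut condition, up to its boundary. Each group of agents must receive information at the rate at which the zero dynamics outside it expand volume along the common output. The characterization is semi-global for linear models, and holds for small initial states and small uncertainty for nonlinear ones. Nonlinear models under large disturbances, non-hyperbolic zero dynamics and noisy output measurements remain open.
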